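# Nonlinear Rescaling Method for Problems That Become Convex after Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear rescaling (NR) method replaces the constraints $c_i(x)\ge 0$ by $k^{-1}\psi(kc_i(x))\ge 0$ and minimizes only the Lagrangian of this equivalent problem. We ask whether convexity of the equivalent problem can replace concavity of the $c_i$. We consider a convex objective on a compact convex set under the Slater condition, and we suppose that the equivalent problem is convex for a parameter value $\kappa$. Let $-\psi'/\psi''$ be concave, as it is for the exponential, logarithmic, and hyperbolic transformations. We prove that, for every fixed $k>2\kappa$, the primal and dual NR sequences converge from any positive starting multipliers, provided that the problem has a unique solution for every subset of the constraints (for example, if the objective is strictly convex). For the logarithmic transformation, the multipliers converge without this proviso, with an explicit $O(1/s)$ bound on the dual error after $s$ steps. For the other two, the proviso cannot be dropped. The factor 2 cannot be lowered for any transformation in the class considered. For the usual quadratic extrapolations of the three transformations, no finite factor suffices.

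**Key Words.** Nonlinear rescaling, multiplier methods, modified barrier functions, convexification, duality, primal-dual methods.

## 1. Introduction

The NR method and its primal-dual (PDNR) version of Polyak and Griva (Ref. 1) can be run with a fixed scaling parameter $k$. For convex problems, global convergence is usually derived from the fact that an NR step is a proximal step for the dual function (Refs. 2–4; see Ref. 5 for recent related work). This argument requires concave constraint functions $c_i$. Without concavity, the classical results for NR and related multiplier methods assume second-order optimality conditions and a sufficiently large parameter (Refs. 1, 2, 6).

The method, however, never minimizes the Lagrangian of the original problem. It works with the equivalent problem, and a concave transformation often makes a nonconcave constraint function concave (Refs. 7–8). Then every NR subproblem is convex, although the original dual problem may have a duality gap. This leads to the question that we study: *does the NR method converge whenever its own equivalent problem is convex?*

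The answer is negative. For the three basic transformations of Ref. 1, what matters is convexity of the equivalent problem at a parameter smaller than $k/2$. Let $\kappa$ be a parameter for which the equivalent problem is convex. The method does not need to know $\kappa$. Throughout, the objective is convex, the ambient set is compact and convex, the Slater condition holds, and the subproblems are solved exactly.

Our first contribution is an ascent inequality for $k\ge2\kappa$. It holds for every transformation whose function $\rho=-\psi'/\psi''$ is concave. The exponential, logarithmic, and hyperbolic transformations are borderline cases, since their functions $\rho$ are affine.

Our second contribution is global convergence for these transformations and every fixed $k>2\kappa$. It needs no smoothness or second-order conditions. In general we use a uniqueness assumption, which holds for strictly convex objectives and for almost every linear perturbation of any objective. For the logarithmic transformation, the multipliers and the values at the primal averages converge without it. If the second-order conditions also hold, the PDNR hot start of Ref. 1 occurs for every $k>2\kappa$.

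Our third contribution is to show that these statements are sharp. For every transformation in our class, the method can cycle if $\kappa<k<2\kappa$. Concavity of $\rho$ is necessary for the factor 2 in the sense of Corollary 7.1. After the quadratic extrapolation of Ref. 9, which is also used in Ref. 1, attracting cycles exist for every ratio $k/\kappa>1$. Finally, for the exponential and hyperbolic transformations without uniqueness, the method can converge to a wrong optimal value.

The number 2 has precedents. For the quadratic penalty, it appears in the local analysis of the method of multipliers (Ref. 10) and in the proximal point method for hypomonotone operators (Ref. 11). Rockafellar (Ref. 12) uses local convexification together with a shortened multiplier step. The closest nonquadratic result that we know is the monotonicity theorem of Yu (Ref. 13) for multiplicative algorithms in optimal design. It allows exponents up to twice the one that gives exact alternating minimization, and period-two orbits occur at that endpoint. For the exponential transformation, our ascent argument parallels his auxiliary-variable proof. To our knowledge, the condition on $\rho$, the global theorems for the unmodified NR method, and the counterexamples are new.

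Sections 2 and 3 state the assumptions and describe the method. Section 4 contains the ascent inequality, Section 5 the convergence theorems, and Section 6 the hot start. Section 7 is devoted to sharpness, and Section 8 to open issues.

## 2. Statement of the Problem and Basic Assumptions

Let $X\subset\mathbb R^n$ be compact and convex, let $f:X\to\mathbb R$ be continuous and convex, and let $c_1,\dots,c_m:X\to\mathbb R$ be continuous. We consider the problem

$$f^*=\min\{f(x)\mid x\in X,\ c_i(x)\ge0,\ i=1,\dots,m\}.$$

The following assumptions will be used.

- **(A)** There is $\hat x\in X$ with $c_i(\hat x)>0$ for all $i$.
- **(B)** For every $I\subset\{1,\dots,m\}$, the relaxed problem $\min\{f(x)\mid x\in X,\ c_i(x)\ge0,\ i\in I\}$ has exactly one solution.

Assumption (A) is in force throughout. Assumption (B) is used only where stated, and then $x^*$ denotes the solution of the full problem.

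Under assumption (C) below, the relaxed feasible sets are convex, so (B) holds if $f$ is strictly convex. It also holds for $f(x)+\langle p,x\rangle$ for almost every $p$. Indeed, each relaxed optimal value is a finite concave function of $p$, and the solution is unique wherever this function is differentiable.

## 3. Equivalent Problem and Nonlinear Rescaling Method

Let $\Psi$ be the class of $C^2$ functions $\psi:(t_0,\infty)\to\mathbb R$, with $-\infty\le t_0<0$, such that:

- (i) $\psi(0)=0$ and $\psi'(0)=1$;
- (ii) $\psi'>0$ and $\psi''<0$;
- (iii) $\psi(t)\to-\infty$ and $\psi'(t)\to\infty$ as $t\downarrow t_0$, and $\psi'(t)\to0$ as $t\to\infty$.

We set $\psi(t)=-\infty$ for $t\le t_0$. Define

$$\rho(t)=-\psi'(t)/\psi''(t)>0,\qquad \Psi_c=\{\psi\in\Psi:\rho\text{ is concave}\}.$$

In utility theory, $1/\rho$ is the absolute risk aversion of $\psi$ (Ref. 14). The transformations listed in Ref. 1 are:

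- (a) exponential, $\psi_1(t)=1-e^{-t}$, with $\rho=1$;
- (b) logarithmic, $\psi_2(t)=\log(1+t)$, with $\rho=1+t$;
- (c) hyperbolic, $\psi_3(t)=t/(1+t)$, with $\rho=(1+t)/2$;
- (d) the quadratic extrapolations $\psi_{q_i}$. For a given $\tau\in(-1,0)$, these equal $\psi_i$ for $t\ge\tau$ and its second-order Taylor polynomial at $\tau$ for $t\le\tau$. Thus $\rho(t)=\rho(\tau)+\tau-t$ for $t\le\tau$.

All of them belong to $\Psi$, and (a)–(c) belong to $\Psi_c$. The Lagrangian of the equivalent problem is

$$\mathcal L(x,\lambda,k)=f(x)-k^{-1}\sum_{i=1}^m\lambda_i\psi(kc_i(x)).$$

For fixed $k>0$ and $\lambda^0\in\mathbb R^m_{++}$, the NR method is

$$x^{s+1}\in\operatorname{Argmin}\{\mathcal L(x,\lambda^s,k)\mid x\in X\},\qquad \lambda_i^{s+1}=\psi'(t_i^{s+1})\lambda_i^s,\tag{1}$$

where $t_i^s=kc_i(x^s)$. A minimizer exists by compactness, and any minimizer may be chosen.

In place of concavity of the $c_i$, we assume the following for some $\kappa>0$.

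- **(C)** The functions $g_i(x)=\kappa^{-1}\psi(\kappa c_i(x))$, with values in $[-\infty,\infty)$, are concave on $X$.

Here are some examples. If $c_i=P_i-p$ with $P_i>0$ and $p>0$, then (C) holds with $\kappa=1/p$ for $\psi_2$ when the $P_i$ are log-concave, and for $\psi_3$ when the $1/P_i$ are convex. The first case includes probabilistic constraints (Ref. 15).

For $\psi_1$, assumption (C) holds for all large $\kappa$ whenever each $c_i$ is $C^2$ and, at every $x\in X$, its Hessian is negative definite on $\nabla c_i(x)^\perp$. This follows from the Debreu theorem (Ref. 16) and compactness.

The set $Y=\{x\in X: g_i(x)>-\infty\text{ for all }i\}$ is convex, is open relative to $X$, and contains the feasible set. For $\lambda>0$ and $\mu\ge0$, put

$$d_k(\lambda)=\min_{x\in X}\mathcal L(x,\lambda,k),\qquad d_\kappa(\mu)=\inf_{x\in Y}\mathcal L(x,\mu,\kappa).$$

Both functions are at most $f^*$. By (A), (C), and convex duality, the set $L^*=\{\mu\ge0:d_\kappa(\mu)=f^*\}$ is not empty. For smooth data, its elements are the KKT multipliers of the original problem, because $\psi'(0)=1$.

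From now on, $k>\kappa$ and

$$\theta=\kappa/k,\qquad r(t)=\psi'(\theta t)/\psi'(t).$$

We have $r(0)=1$ and $r'/r=1/\rho(t)-\theta/\rho(\theta t)$. If $\psi\in\Psi_c$, then $\rho(\theta t)-\theta\rho(t)\ge(1-\theta)\rho(0)$, and therefore

$$r'(t)\ge\frac{(1-\theta)\rho(0)\,\psi'(\theta t)}{\psi'(t)\rho(t)\rho(\theta t)}>0.\tag{2}$$

Define the increasing function $\chi$ by $\chi(\kappa^{-1}\psi(\theta t))=k^{-1}\psi(t)$. Then

$$k^{-1}\psi(kc_i(x))=\chi(g_i(x)),\qquad \chi'(\kappa^{-1}\psi(\theta t))=1/r(t).\tag{3}$$

For $\psi\in\Psi_c$, the function $\chi$ is strictly concave by (2). Hence (C) makes all subproblems in (1) convex.

Our analysis uses the auxiliary multipliers

$$\mu_i^{s+1}=\lambda_i^s/r(t_i^{s+1})=\lambda_i^{s+1}/\psi'(\theta t_i^{s+1}).\tag{4}$$

**Lemma 3.1.** If (C) holds, then $x^{s+1}$ minimizes $\mathcal L(\cdot,\mu^{s+1},\kappa)$ on $Y$.

**Proof.** Let $x=x^{s+1}$ and $y\in Y$. For small $\alpha>0$, the convexity of $f$, the concavity of the $g_i$, and the monotonicity of $\chi$ give

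$$\begin{aligned}0&\le\mathcal L(x+\alpha(y-x),\lambda^s,k)-\mathcal L(x,\lambda^s,k)\\&\le\alpha(f(y)-f(x))-\sum_i\lambda_i^s\Big[\chi\big(g_i(x)+\alpha(g_i(y)-g_i(x))\big)-\chi(g_i(x))\Big].\end{aligned}$$

Divide by $\alpha$, let $\alpha\downarrow0$, and use (3)–(4). □

Thus, the multiplier that the convex problem assigns to $x^{s+1}$ is $\mu^{s+1}$. By (4), the NR update moves each component from $\lambda_i^s$ past $\mu_i^{s+1}$. The next section controls this overshoot.

## 4. Dual Ascent

Let

$$E(t)=r(t)\psi(t)-\theta^{-1}\psi(\theta t).$$

Then $E(0)=0$ and $E'=r'\psi$. For $\psi\in\Psi_c$, the derivative $E'(t)$ has the sign of $t$, so $E(t)>0$ for $t\ne0$.

For $t>t_0$, define the point $t^\sharp$ and the function $\sigma$ on $(t_0,\infty)$ by

$$\psi'(t^\sharp)=1/\psi'(t),\qquad \psi'(\sigma(v))=\psi'(v)/\psi'(t).$$

The function $\sigma$ depends on $t$. It is increasing and satisfies $\sigma(0)=t^\sharp$, $\sigma(t)=0$, and

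$$\sigma'(v)=\frac{\rho(\sigma(v))}{\rho(v)},\qquad(\log\sigma')'(v)=\frac{\rho'(\sigma(v))-\rho'(v)}{\rho(v)}.\tag{5}$$

For concave $\rho$, the function $\log\sigma'$ is locally Lipschitz, and the second formula holds with right derivatives.

**Lemma 4.1.** Let $\psi\in\Psi_c$ and $0<\theta\le1/2$. Then, for all $t,u>t_0$,

$$\psi'(\theta t)\psi(u)-\theta^{-1}\psi(\theta u)\le\frac{\theta}{1-\theta}\,E(t).\tag{6}$$

**Proof.** If $t>0$, then $\sigma(v)<v$, so $\sigma$ is convex by (5). If $t<0$, then $\sigma(v)>v$ and $\sigma$ is concave. We draw two consequences.

First, let $t>0$, so that $t^\sharp<0$. Convexity and $\theta\le1/2$ give

$$\sigma(\theta t)\le(1-\theta)t^\sharp\le\theta t^\sharp.$$

Applying the decreasing function $\psi'$ and multiplying by $\psi'(t)$, we obtain

$$r(t^\sharp)\le\psi'(\theta t)\le1=r(0).$$

For $t<0$, all these inequalities are reversed. In both cases, the equation $r(u)=\psi'(\theta t)$ has a root $u(t)$ between $0$ and $t^\sharp$. By (2), the root is unique and is a $C^1$ function of $t$, with $u(0)=0$.

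Second, in both cases, the maximum of $\sigma'$ on the segment between $0$ and $t$ is $\sigma'(t)=\rho(0)/\rho(t)$. Therefore,

$$|\psi(u(t))|\le|\psi(t^\sharp)|=\left|\int_0^t\psi'(\sigma(v))\sigma'(v)\,dv\right|\le\frac{\rho(0)\,|\psi(t)|}{\rho(t)\psi'(t)}.\tag{7}$$

The derivative in $u$ of the left-hand side of (6) is $\psi'(u)[\psi'(\theta t)-r(u)]$. Since $r$ is increasing, the maximum $F(t)$ of the left-hand side is attained at $u(t)$. Hence $F(0)=0$ and $F'(t)=\theta\psi''(\theta t)\psi(u(t))$. From (7) and (2),

$$|F'(t)|\le\frac{\theta\rho(0)\,\psi'(\theta t)\,|\psi(t)|}{\rho(\theta t)\rho(t)\psi'(t)}\le\frac{\theta}{1-\theta}\,r'(t)|\psi(t)|=\frac{\theta}{1-\theta}\,|E'(t)|.$$

Integration from $0$ to $t$ proves (6). □

We introduce the nonnegative quantities

$$\varepsilon_s=f^*-d_k(\lambda^s),\qquad e_s=k^{-1}\sum_i\mu_i^{s+1}E(t_i^{s+1}).$$

**Theorem 4.1.** Let $\psi\in\Psi_c$, let (A) and (C) hold, and let $k\ge2\kappa$. Then

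$$d_\kappa(\mu^{s+1})=d_k(\lambda^s)+e_s,\qquad d_k(\lambda^{s+1})\ge d_k(\lambda^s)+\frac{k-2\kappa}{k-\kappa}\,e_s.\tag{8}$$

The sequences $\{\lambda^s\}$ and $\{\mu^s\}$ are bounded. If $k>2\kappa$, then $\sum_se_s<\infty$ and

$$\sum_i\mu_i^{s+1}(t_i^{s+1})^2\le Ce_s,\qquad \lambda^s-\mu^{s+1}\to0,\qquad\lambda^{s+1}-\mu^{s+1}\to0.\tag{9}$$

Here and below, $C$ denotes constants independent of $s$.

**Proof.** By (4) and the definition of $E$,

$$\mathcal L(x^{s+1},\mu^{s+1},\kappa)-\mathcal L(x^{s+1},\lambda^s,k)=e_s.$$

Together with Lemma 3.1, this gives the equality in (8).

Now let $\mathcal L(y,\lambda^{s+1},k)$ be finite, and put $u_i=kc_i(y)$. Then $y\in Y$. By (4) and (6),

$$\begin{aligned}\mathcal L(y,\lambda^{s+1},k)&=\mathcal L(y,\mu^{s+1},\kappa)-k^{-1}\sum_i\mu_i^{s+1}\big[\psi'(\theta t_i^{s+1})\psi(u_i)-\theta^{-1}\psi(\theta u_i)\big]\\&\ge d_\kappa(\mu^{s+1})-\frac{\theta}{1-\theta}\,e_s.\end{aligned}$$

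Minimizing over $y$ gives the inequality in (8).

It follows that $\mathcal L(\hat x,\lambda^s,k)$ and $\mathcal L(\hat x,\mu^{s+1},\kappa)$ are at least $d_k(\lambda^0)$. By (A), both multiplier sequences are bounded. For $k>2\kappa$, summing (8) and using $d_k\le f^*$ gives $\sum_s e_s<\infty$.

All $t_i^s$ lie in a bounded interval $J\subset(t_0,\infty)$ containing $0$, and the closure of $\theta J$ is contained in $(t_0,\infty)$. Since $E'=r'\psi$ with $r'$ continuous and positive, we have $t^2\le CE(t)$ on $J$. This proves the first part of (9).

The functions $r(t)$ and $\psi'(\theta t)$ are bounded on $J$, are differentiable, and equal $1$ at $t=0$. So (4) gives

$$|\lambda_i^s-\mu_i^{s+1}|+|\lambda_i^{s+1}-\mu_i^{s+1}|\le C\mu_i^{s+1}|t_i^{s+1}|.$$

The right-hand side tends to zero, because $\mu^s$ is bounded and $e_s\to0$. □

## 5. Global Convergence

Ascent alone does not exclude a limit at which a constraint is violated and its multiplier vanishes. We exclude such limits in two ways: by assumption (B), or by the special form of $\psi_2$. As in the convex theory (Refs. 3–4), we use the Kullback–Leibler distance

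$$D(\nu,\lambda)=\sum_i\big[\nu_i\log(\nu_i/\lambda_i)-\nu_i+\lambda_i\big],\qquad 0\log0=0.$$

For $V_s=D(\nu,\lambda^s)$, the update (1) gives

$$V_{s+1}-V_s=\sum_i\big[-\nu_i\log\psi'(t_i^{s+1})+\lambda_i^s(\psi'(t_i^{s+1})-1)\big].\tag{10}$$

**Theorem 5.1.** Let $\psi\in\Psi_c$, let (A), (B), (C) hold, and let $k>2\kappa$. Then, for every $\lambda^0\in\mathbb R^m_{++}$:

- (i) $x^s\to x^*$;
- (ii) $\lambda^s$ converges to a point of $L^*$;
- (iii) $\sum_s\varepsilon_s<\infty$ and $\varepsilon_s=o(1/s)$.

**Proof.** Let $(\bar x,\bar\mu)$ be a limit point of $(x^s,\mu^s)$, and let $I=\{i:\bar\mu_i>0\}$. Since $c_i(x^s)>t_0/k$, we have $\bar x\in Y$. By (9), $c_i(\bar x)=0$ for $i\in I$. Passing to the limit in Lemma 3.1 shows that $\bar x$ minimizes $\mathcal L(\cdot,\bar\mu,\kappa)$ on $Y$.

Consequently, $\bar x$ minimizes $f$ on $\{y\in Y:c_i(y)\ge0,\ i\in I\}$. As $Y$ is open relative to $X$, the point $\bar x$ is a local solution of the relaxed problem with index set $I$. That problem is convex, so $\bar x$ is its solution $x_I$, which is unique by (B). In particular, $\{x^s\}$ has finitely many limit points.

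By (9), $\mu^{s+1}-\mu^s\to0$. Suppose that $(x^s,x^{s+1},\mu^s)$ converges along a subsequence. Then $\mu^s$ and $\mu^{s+1}$ have the same limit along it, so $x^s$ and $x^{s+1}$ have the same limit $x_I$. Therefore $x^{s+1}-x^s\to0$. A bounded sequence with this property and with finitely many limit points converges. Call the limit $\bar x$.

If $c_i(\bar x)<0$ for some $i$, then $\psi'(t_i^s)$ eventually exceeds a constant greater than $1$. This would give $\lambda_i^s\to\infty$, contrary to Theorem 4.1. So $\bar x$ is feasible and solves a relaxed problem, which proves (i). Moreover, every limit point $\bar\mu$ satisfies $d_\kappa(\bar\mu)=\mathcal L(x^*,\bar\mu,\kappa)=f^*$. By (9), every limit point of $\{\lambda^s\}$ lies in $L^*$.

Fix such a limit point $\nu$, and let $V_s=D(\nu,\lambda^s)$. By (i), the numbers $t_i^s$ lie in a compact subset of $(t_0,\infty)$. Since $\rho$ is locally Lipschitz, so is $\psi''$. On that compact set,

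$$-\rho(0)\log\psi'(t)=\theta^{-1}\psi(\theta t)+O(t^2),\qquad\rho(0)(\psi'(t)-1)=-\psi(t)+O(t^2).$$

Substituting into (10), we obtain

$$\rho(0)(V_{s+1}-V_s)\le k\big[\mathcal L(x^{s+1},\lambda^s,k)-\mathcal L(x^{s+1},\nu,\kappa)\big]+C\sum_i(\nu_i+\lambda_i^s)(t_i^{s+1})^2.$$

The bracket is at most $-\varepsilon_s$, because $\nu\in L^*$.

Choose $\delta>0$ such that $V_s\le\delta$ implies $\nu_i\le2\lambda_i^s$ for all $i$. Since $\lambda_i^s\le C\mu_i^{s+1}$, the bound (9) yields

$$V_{s+1}\le V_s-k\varepsilon_s/\rho(0)+Ce_s\qquad\text{whenever }V_s\le\delta.\tag{11}$$

We have $\liminf V_s=0$ and $\sum e_s<\infty$. So, for any $\delta'\in(0,\delta]$, there is an index $s$ with $V_s+C\sum_{j\ge s}e_j\le\delta'$. By induction, (11) gives $V_j\le\delta'$ for all $j\ge s$. This proves (ii).

Summing (11) gives $\sum\varepsilon_s<\infty$. Since $\varepsilon_s$ is nonincreasing, (iii) follows. □

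For the logarithmic transformation, the estimate holds from the first step and (B) is unnecessary. Put

$$\bar c=\max_i\max_{x\in X}c_i(x),\qquad\Gamma=\frac{k(1+\kappa\bar c)}{k-2\kappa},\qquad\bar x^s=\frac1s\sum_{j=1}^sx^j.$$

**Theorem 5.2.** Let $\psi=\psi_2$, let (A) and (C) hold, and let $k>2\kappa$. Then, for every $\lambda^0\in\mathbb R^m_{++}$, the sequence $\lambda^s$ converges to a point of $L^*$. For every $\nu\in L^*$,

$$(s+1)\varepsilon_s\le\sum_{j=0}^\infty\varepsilon_j\le k^{-1}D(\nu,\lambda^0)+\Gamma\varepsilon_0.\tag{12}$$

Moreover, $|f(\bar x^s)-f^*|\le C/s$ and $c_i(\bar x^s)\ge-C/s$ for all $i$.

**Proof.** Write $t_i=t_i^{s+1}$ and $K(t)=(1+t)\log(1+t)-t$. We have $\lambda_i^s=(1+t_i)\lambda_i^{s+1}$ and $\mu_i^{s+1}=(1+\theta t_i)\lambda_i^{s+1}$. Hence

$$ke_s=\sum_i\lambda_i^{s+1}H(t_i),\qquad H(t)=K(t)-\theta^{-1}K(\theta t).$$

The functions $K$ and $H$ vanish at $0$ together with their first derivatives, and $K''(t)=H''(t)(1+\theta t)/(1-\theta)$. Since $\theta t_i\le\kappa\bar c$, we get $K(t_i)\le H(t_i)(1+\kappa\bar c)/(1-\theta)$. By (8),

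$$\sum_i\lambda_i^{s+1}K(t_i)\le k\Gamma(\varepsilon_s-\varepsilon_{s+1}).$$

Using $kf(x^{s+1})=kd_k(\lambda^s)+\sum_i\lambda_i^s\log(1+t_i)$, we obtain

$$\begin{aligned}k(f(x^{s+1})-f^*)+\sum_i(\lambda_i^{s+1}-\lambda_i^s)&=-k\varepsilon_s+\sum_i\lambda_i^{s+1}K(t_i)\\&\le-k\varepsilon_s+k\Gamma(\varepsilon_s-\varepsilon_{s+1}).\end{aligned}\tag{13}$$

Let $\nu\in L^*$ and $V_s=D(\nu,\lambda^s)$. From $\log(1+t)\le\theta^{-1}\log(1+\theta t)$, it follows that

$$\sum_i\nu_i\log(1+t_i)\le k\sum_i\nu_ig_i(x^{s+1})\le k(f(x^{s+1})-f^*).$$

Together with (10) and (13), this gives

$$k^{-1}V_{s+1}+\Gamma\varepsilon_{s+1}+\varepsilon_s\le k^{-1}V_s+\Gamma\varepsilon_s.\tag{14}$$

Summation and the monotonicity of $\varepsilon_s$ prove (12).

By (8), $d_\kappa(\mu^s)\to f^*$. Since $d_\kappa$ is upper semicontinuous, (9) shows that all limit points of $\{\lambda^s\}$ lie in $L^*$. Take one of them as $\nu$. The sequence $k^{-1}V_s+\Gamma\varepsilon_s$ is nonincreasing by (14), and it has a subsequence tending to zero. Thus $\lambda^s\to\nu$.

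Finally, $\log(1+kc_i)=k\chi(g_i)$ is concave and $\{\lambda^s\}$ is bounded. Therefore,

$$kc_i(\bar x^s)\ge kg_i(\bar x^s)\ge\log(1+kc_i(\bar x^s))\ge s^{-1}\log(\lambda_i^0/\lambda_i^s)\ge-C/s.$$

This also gives $f(\bar x^s)\ge f^*+\sum_i\nu_ig_i(\bar x^s)\ge f^*-C/s$. Summing (13) and using the convexity of $f$, we get

$$f(\bar x^s)-f^*\le s^{-1}\Big(\Gamma\varepsilon_0+k^{-1}\sum_i\lambda_i^0\Big).$$

The proof is complete. □

## 6. Hot Start of the Primal-Dual Method

The PDNR step of Ref. 1 maps $(x,\lambda)$ to $(x+\Delta x,\lambda^+)$, where

$$\begin{aligned}\Delta x&=-\nabla^2_{xx}\mathcal L(x,\lambda,k)^{-1}\nabla_x\mathcal L(x,\lambda,k),\\ \lambda_i^+&=\lambda_i\big[\psi'(kc_i(x))+k\psi''(kc_i(x))\langle\nabla c_i(x),\Delta x\rangle\big].\end{aligned}$$

Suppose that the data are $C^2$ near $x^*\in\operatorname{int}X$. The standard second-order optimality conditions require the following:

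- the Jacobian $A$ of the active constraints has full row rank;
- their multipliers, which form a diagonal matrix $\Lambda$, are positive;
- the Hessian $Q$ of the classical Lagrangian is positive definite on $\ker A$.

The next proof adapts the local spectral argument for the quadratic penalty (Ref. 10).

**Theorem 6.1.** Suppose that these conditions and the assumptions of Theorem 5.1 hold. Then, for every NR sequence, there is $s_0$ such that the PDNR iteration, started at $(x^s,\lambda^s)$ with any $s\ge s_0$ and run with the same $k$, converges R-linearly to the KKT pair $(x^*,\lambda^*)$.

**Proof.** By (C), the matrix $Q+\kappa\rho(0)^{-1}A^T\Lambda A=\nabla^2_{xx}\mathcal L(x^*,\lambda^*,\kappa)$ is positive semidefinite. Hence $M=\nabla^2_{xx}\mathcal L(x^*,\lambda^*,k)$ satisfies

$$M\succeq(k-\kappa)\rho(0)^{-1}A^T\Lambda A.\tag{15}$$

Since $M$ and $Q$ agree as quadratic forms on $\ker A$, the matrix $M$ is positive definite.

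The PDNR map fixes $(x^*,\lambda^*)$ and is differentiable there. Write $x^+=x+\Delta x$ and $c_i^*=c_i(x^*)$. To first order,

$$\begin{aligned}x^+-x^*&=M^{-1}\sum_i\psi'(kc_i^*)(\lambda_i-\lambda_i^*)\nabla c_i(x^*),\\ \lambda_i^+-\lambda_i^*&=\psi'(kc_i^*)(\lambda_i-\lambda_i^*)+k\lambda_i^*\psi''(kc_i^*)\langle\nabla c_i(x^*),x^+-x^*\rangle.\end{aligned}$$

The Jacobian is block triangular. Its eigenvalues are $0$, the numbers $\psi'(kc_i^*)\in(0,1)$ for the passive constraints, and the eigenvalues of

$$I-k\rho(0)^{-1}\Lambda^{1/2}AM^{-1}A^T\Lambda^{1/2}.$$

By (15) and the rank condition, the last ones lie in $[-\kappa/(k-\kappa),1)$. For $k>2\kappa$, the spectral radius is therefore less than one. By the Ostrowski theorem (Ref. 17, Section 10.1), the iteration converges R-linearly from a neighborhood of $(x^*,\lambda^*)$. By Theorem 5.1, the NR sequence eventually stays in this neighborhood. □

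## 7. Sharpness of the Assumptions

Define the *critical ratio* $\omega(\psi)$ as the infimum of all $\omega\ge1$ with the following property: whenever (A), (B), (C) hold and $k>\omega\kappa$, every NR sequence satisfies $x^s\to x^*$. If no such $\omega$ exists, put $\omega(\psi)=\infty$. Theorem 5.1 shows that $\omega(\psi)\le2$ on $\Psi_c$.

All our lower bounds come from one construction. Let

$$a(v)=\min_{\theta\le\eta\le1}\ \eta/\rho(\eta v)>0.$$

**Lemma 7.1.** Let $\psi\in\Psi$ and $0<\kappa<k$. Suppose that, for some $t>0$,

$$\int_{t^\sharp}^ta(v)\,dv>-\log\psi'(t).\tag{16}$$

Then there is a problem with $n=m=1$, $C^2$ data, and $f''>0$ with the following properties:

- (i) (A), (B), (C), and the standard second-order optimality conditions hold;
- (ii) the equivalent problem is convex for every parameter in $[\kappa,k]$;
- (iii) the NR method has a locally attracting cycle of period two.

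**Proof.** Let $p(v)=\int_0^v\exp(-\int_0^wa)\,dw$. Let $X$ be the image under $p$ of a compact subinterval of $(t_0,\infty)$ that contains $[t^\sharp,t]$ in its interior. Put $v(x)=p^{-1}(x)$ and $c(x)=v(x)/k$. Then

$$v'=\exp\Big(\int_0^va\Big),\qquad v''=a(v)(v')^2.$$

For $\theta\le\eta\le1$,

$$\frac{d^2}{dx^2}\psi(\eta v(x))=\eta\psi'(\eta v)(v')^2\big[a(v)-\eta/\rho(\eta v)\big]\le0.$$

This gives (C) and (ii) for any convex $f$.

Let $x_-=p(t^\sharp)<0<x_+=p(t)$. Inequality (16) says that $c'(x_-)<\psi'(t)c'(x_+)$. We can therefore choose $f\in C^2$ with $f''>0$ and

$$f'(x_-)=c'(x_-),\qquad f'(x_+)=\psi'(t)c'(x_+),\qquad f''(x_+)=f'(x_+)c''(x_+)/c'(x_+).$$

The feasible set is $\{x\in X:x\ge0\}$ and $f'(0)>0$. Thus $x^*=0$ and (i) holds.

The function $\mathcal L(\cdot,\lambda,k)$ is strongly convex. Its stationarity equation is $f'(x)=\lambda\psi'(v(x))c'(x)$. For $\lambda=1$, the minimizer is $x_+$ and the new multiplier is $\psi'(t)$. For $\lambda=\psi'(t)$, the minimizer is $x_-$ and the new multiplier is $\psi'(t)\psi'(t^\sharp)=1$. This is a cycle of period two.

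Near these two values, the minimizer $x(\lambda)$ is $C^1$, and the NR map is $\lambda\mapsto(f'/c')(x(\lambda))$. Its derivative at $\lambda=1$ vanishes by the choice of $f''(x_+)$. Hence the cycle is attracting. □

**Theorem 7.1.**

- (i) For every $\psi\in\Psi$ and $\kappa<k<2\kappa$, the conclusion of Lemma 7.1 holds. Thus $\omega(\psi)\ge2$, with equality on $\Psi_c$.
- (ii) For $\psi_1,\psi_2,\psi_3$ and $k=2\kappa$, there is a problem satisfying (A), (B), (C) on which the method has a cycle of period two.
- (iii) If $\psi\in\Psi$ and $\rho$ is $C^2$ near $0$ with $\rho''(0)>0$, then $\omega(\psi)>2$.
- (iv) For each $\psi_{q_i}$, each $\tau\in(-1,0)$, and all $k>\kappa$, the conclusion of Lemma 7.1 holds. Thus $\omega(\psi_{q_i})=\infty$.

**Proof.** (i) As $t\downarrow0$, we have $t^\sharp=-t+o(t)$. The two sides of (16) are $2\theta t/\rho(0)+o(t)$ and $t/\rho(0)+o(t)$. So (16) holds for small $t$ when $\theta>1/2$.

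For (ii) and (iii), suppose that $a(v)=\theta/\rho(\theta v)$ on $[t^\sharp,t]$. Then the integral in (16) equals $\log[\psi'(\theta t^\sharp)/\psi'(\theta t)]$. Hence (16) is equivalent to

$$\sigma(\theta t)>\theta t^\sharp,\tag{17}$$

and equality in (16) corresponds to equality in (17).

(ii) Here $\rho$ is affine, so $\eta/\rho(\eta v)$ increases in $\eta$ and $a$ has the stated form. By (5), $\sigma$ is affine. At $\theta=1/2$, equality therefore holds in (17). The construction of Lemma 7.1 now gives the cycle with the linear objective $f(x)=c'(x_-)x$. Assumption (B) holds because $f$ is strictly increasing.

(iii) For $v$ near $0$, the derivative of $\eta/\rho(\eta v)$ in $\eta\in(0,1]$ is positive, so $a$ again has the stated form. Fix a small $t>0$. Since $\rho'$ is strictly increasing near $0$ and $\sigma(v)<v$, formula (5) shows that $\sigma$ is strictly concave on $[0,t]$. Thus (17) holds at $\theta=1/2$. By continuity, it holds for some $\theta<1/2$.

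(iv) Since $-\log\psi'(t)=\int_{t^\sharp}^0dv/\rho(v)$, inequality (16) can be written as

$$\int_0^ta(v)\,dv>\int_{t^\sharp}^0\big(1/\rho(v)-a(v)\big)\,dv.\tag{18}$$

The function $\rho$ is affine on $[0,\infty)$. So the left-hand side equals $-\log\psi'(\theta t)$, which tends to infinity with $t$.

Let $b=\rho(\tau)+\tau$. For $v\le\tau/\theta$ and $\theta\le\eta\le1$, we have $\eta/\rho(\eta v)=(b/\eta-v)^{-1}$. Hence $0\le1/\rho(v)-a(v)=O(v^{-2})$ as $v\to-\infty$. The right-hand side of (18) stays bounded, and (18) holds for large $t$. □

In (iv), the problem depends on the ratio $k/\kappa$. So there is no conflict with the results of Ref. 1, which fix the problem first and then take $k$ large.

For $b>t_0$, let $\psi^{[b]}(t)=(\psi(b+t)-\psi(b))/\psi'(b)$ be the transformation recentered at $b$. It belongs to $\Psi$, and its function $\rho$ is $\rho(b+\cdot)$. Parts (i) and (iii) give the following characterization.

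**Corollary 7.1.** Let $\psi\in\Psi$ be of class $C^4$. Then $\omega(\psi^{[b]})=2$ for all $b>t_0$ if and only if $-\psi'/\psi''$ is concave.

It remains to show that Theorem 5.2 does not extend to $\psi_1$ and $\psi_3$.

**Theorem 7.2.** Let $\psi\in\Psi_c$ be bounded above, and let $k>\kappa>0$. There are a problem satisfying (A) and (C), with a Lipschitz convex objective, and a vector $\lambda^0>0$ such that the NR sequence is unique and

$$\lambda^s\to0,\qquad f(x^s)\to0,\qquad d_k(\lambda^s)\to0,\qquad\text{while }f^*>0.$$

**Proof.** We prescribe the iterates first and construct $f$ afterwards.

Let $T(t)=\kappa^{-1}\psi(\theta t)$. Fix $u\in(t_0,0)$ and an integer $N$ with $\sup T+(N-1)T(u)<0$. Put $n=m=N+1$ and $\gamma=\psi'(2)/2$. Choose $B>2$ so large that

$$\psi'(B)\psi'(u)^{N-1}\le\gamma^N.\tag{19}$$

Let $X=[T(u),T(B)]^m$ and $c_i(x)=k^{-1}T^{-1}(x_i)$. Then $g_i(x)=x_i$, so (A) and (C) hold.

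For $s\ge1$ and $i\le N$, set $t_i^s=B$ if $s\equiv i\pmod N$, and $t_i^s=u$ otherwise. For the last coordinate, set

$$y_s=T(1)+2^{-s}(T(2)-T(1)),\qquad t_m^s=T^{-1}(y_s)\in(1,2).$$

Let $x_i^s=T(t_i^s)$ for all $i$. Starting from $\lambda^0=(\alpha,\dots,\alpha,1)$, with $\alpha>0$ to be chosen, define $\lambda^s$ by the update in (1) and $\mu^s$ by (4).

Write $\nu_s=\mu_m^s$. Since $t_m^s$ decreases, we have $\nu_{s+1}\le\psi'(1)\nu_s$. Also, $\nu_s\ge\lambda_m^s\ge\psi'(2)^s$. Define

$$\varphi_s=\tfrac12\sum_{l\ge s}(\nu_l+\nu_{l+1})(y_l-y_{l+1}),$$

so that $\varphi_s\downarrow0$.

For $j\neq s$, the number $\varphi_j-\varphi_s-\nu_s(y_j-y_s)$ is a sum of positive terms, one for each $l$ with $\min\{j,s\}\le l<\max\{j,s\}$. One of these terms is $\frac12(\nu_l-\nu_{l+1})(y_l-y_{l+1})$, with $l=s$ if $j>s$ and $l=s-1$ if $j<s$. Consequently, there is $\delta>0$, independent of $\alpha$, such that

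$$\varphi_j-\varphi_s-\nu_s(y_j-y_s)\ge\delta\gamma^s,\qquad j\ne s.\tag{20}$$

By (19), $\mu_i^s\le C\alpha\gamma^s$ for $i\le N$. We fix $\alpha$ so small that

$$\Big|\sum_{i\le N}\mu_i^s(x_i^j-x_i^s)\Big|\le\delta\gamma^s\qquad\text{for all }j,s\ge1.\tag{21}$$

By (20)–(21), the affine functions $h_s(x)=\varphi_s+\langle\mu^s,x-x^s\rangle$ satisfy $h_s(x^j)\le\varphi_j$, with equality for $j=s$.

Let $S=-T(B)-(N-1)T(u)>0$ and $h_0(x)=S+\sum_{i\le N}x_i$. Then $h_0(x^j)=0$ for all $j$. The function

$$f=\sup_{s\ge0}h_s$$

is convex and Lipschitz, with $f(x^s)=\varphi_s$ and $\mu^s\in\partial f(x^s)$.

By (3)–(4), $x^s$ is a stationary point of the strictly convex function

$$\mathcal L(x,\lambda^{s-1},k)=f(x)-\sum_i\lambda_i^{s-1}\chi(x_i).$$

So the prescribed sequence is the NR sequence. Both $\lambda^s$ and $\varphi_s$ tend to zero, and hence so does $d_k(\lambda^s)$. On the feasible set, however, $f\ge h_0\ge S>0$. □

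## 8. Concluding Remarks

The transformations (a)–(d) coincide in pairs near zero or have similar local properties, but they separate once only the equivalent problem is convex. Under (A) and (C), the picture is as follows.

| Transformation | Convergence guaranteed for | Role of assumption (B) |
|---|---|---|
| logarithmic | $k>2\kappa$, sharp | not needed for multipliers and averaged values |
| exponential, hyperbolic | $k>2\kappa$, sharp | cannot be dropped |
| quadratic extrapolations | no fixed multiple of $\kappa$ | cycles occur even under (B) |

A positive concave function on the whole line is constant. So the exponentials are the only members of $\Psi_c$ that are finite everywhere. It would be useful to find an everywhere finite extension of $\psi_2$ with a finite critical ratio.

We have not treated unbounded sets $X$ or inexact minimization. For $k>2\kappa$, inequality (8) leaves a margin that may absorb a relative error of the kind used in Ref. 1. We also do not know whether a bound as explicit as (12) holds for the exponential and hyperbolic transformations when $f$ is strongly convex.
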